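# The Price of Small Supports in Randomized Distributionally Robust Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who faces distributional ambiguity can lower her worst-case expected cost by drawing a plan at random. With $n$ binary decisions and affine costs, mixing $n+1$ plans is enough, and experiments have suggested that two-stage facility location behaves similarly. We determine how many plans are needed in the risk neutral two-stage capacitated facility location problem with $n$ candidate sites. For general non-negative costs, we find the worst-case ratio between the best mixture of $s$ plans and the best unrestricted mixture, up to a factor $1+o(1)$ and uniformly in $s$. When $\ln s=o(n)$, this ratio is $(1+o(1))\,n/(e\ln(ns))$. Guaranteeing a factor of two takes $(5/4)^n$ plans, up to polynomial factors. For $n\ge4$, the worst-case number of plans needed for exact optimality is $\binom{n+1}{\lfloor (n+1)/2\rfloor}$, even on a tree with small integer data. We then identify two conditions that keep supports small. With metric costs, polynomially many plans come within any fixed relative error. With $m$ customers, a box support and an $\ell_1$-Wasserstein ball around $N$ samples, $mN+1$ plans are optimal, and $(m-2)N$ can be necessary.

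## 1 Introduction

In distributionally robust optimization (DRO), a decision is judged by its worst performance over a set of probability distributions. When decisions are discrete, a lottery over them can be strictly better than each one of them (Delage et al. 2019). The size of the lottery's support matters. Column generation must produce its plans one at a time, and an organization may have to prepare for all of them before the draw.

Delage and Saif (2020) showed that $n+1$ plans suffice for a risk neutral decision maker whose cost is affine in $n$ decision variables. For two-stage problems, their bound allows one plan for every feasible integer vector, which gives $2^n$ for $n$ binary variables. Their experiments with the distributionally robust capacitated facility location problem (DRCFLP) were far from this bound. With 20 sites, they observed at most 14 plans and savings of at most 3.77%. They suggested that supports might stay comparable to $n$ in practice.

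This paper establishes how far the guarantees for the DRCFLP can be improved. We obtain three groups of results, all for the worst-case expected cost.

- For general non-negative costs, we determine the asymptotic trade-off between the number of plans and the cost. The largest possible ratio between the deterministic and randomized optimal values is $(1+o(1))\,n/(e\ln n)$. For fixed $d$, allowing $n^d$ plans divides this ratio by only $d+1$. For each fixed $R>1$, there are instances where randomization divides the cost by more than $R$, yet any improvement at all requires exponentially many plans. These instances have non-metric costs, a penalty with $O(n)$ bits, and a support given by a box and one budget constraint.
- For $n\ge4$, we find the exact worst-case support size of an optimal strategy. It is a central binomial coefficient, so the bound $2^n$ can be lowered by a factor of order $\sqrt n$ and no more.
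- We prove polynomial bounds under either of two features of Delage and Saif's experiments. Metric costs give small near-optimal supports for every ambiguity set. An $\ell_1$-Wasserstein ball on a box gives small optimal supports for all non-negative costs, and this bound is nearly tight.

Section 2 discusses earlier work, and Section 3 gives a numerical example. Section 4 presents the trade-off, Section 5 presents the remaining bounds, and Section 6 concludes. Appendix A contains the proofs.

**Notation:** We write $[n]=\{1,\dots,n\}$, $t^+=\max(t,0)$ and $y(S)=\sum_{i\in S}y_i$. The vector $\mathbf 1_S$ is the indicator of $S$. The symbols $\vee$ and $\wedge$ denote the componentwise maximum and minimum, and $e$ is Euler's number.

## 2 Related Work

The closest results concern affine costs. Besides the support bound above, Delage and Saif (2020, Remark 2) report a bound of $n+1$, due to Bertsimas, Nasrabadi and Orlin, on the ratio between the deterministic and randomized values of a robust linear problem. Both bounds use Carathéodory's theorem. That argument fails with recourse, because the mean of a strategy no longer determines its cost.

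In zero-sum games, sampling gives sparse strategies with an additive error proportional to the range of the payoffs (Althöfer 1994, Lipton and Young 1994). We study relative errors without bounding that range. McCarthy et al. (2018) study the loss from limiting supports in security games. Zhang and Sandholm (2024) give exponential lower bounds for the double oracle method in other classes of games. Counting plans is also central to finite adaptability (El Housni and Goyal 2018, Kurtz 2024), where the plan is selected after the uncertainty is observed.

The exponential base in Section 4 comes from the approximate exhaustive search of Esmer et al. (2022), whose lower bound rests on the same ratio of binomial coefficients as ours. Esmer et al. (2023) construct weighted covering families that attain this base up to a subexponential factor. Our Lemma 1 reduces that factor to a polynomial by a different argument. Covering families cannot give our bound for small $s$, where a strategy must discard most plans.

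Section 5 uses known tools. Supermodularity in DRO is exploited by Agrawal et al. (2010) and Long et al. (2024). Mukherjee and Panda (2026) use it to describe worst-case distributions in $\ell_1$-Wasserstein balls on a box. We combine this structure with the Helly argument of Bohnenblust et al. (1950) to bound the support of the decision maker. Our metric bound combines a hierarchical estimate of transportation cost, in the spirit of Charikar (2002), with the idea of bounding sensitivities before sampling (Langberg and Schulman 2010).

## 3 Illustrative Example

The following *depot instance* has parameters $1\le k\le n$ and $P>0$. There are $n$ customers, whose demands lie in

$$\Xi_k:=\{\xi\in[0,1]^n:\ \xi([n])\le k\}.$$

Candidate facility $i$ has unit capacity and unit setup cost, and serves customer $i$ for free. A depot of capacity $k-1$ serves everyone for free. There is also an emergency facility of capacity one. The depot and the emergency facility have no setup cost, and all remaining unit transportation costs equal $P$. If the candidates in $A$ are opened, the transportation cost is

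$$h(A,\xi)=P\,\big(\xi([n]\setminus A)-k+1\big)^+. \tag{1}$$

Take $n=20$, $k=13$ and $P=112$, and allow every distribution on $\Xi_k$. Opening eight candidates avoids the penalty and costs 8. Opening four candidates uniformly at random has a worst-case expected cost of

$$4+112\binom74\Big/\binom{20}4<4.81,$$

which is almost 40% lower.

Now consider any mixture of at most 14 plans, and let $q$ be the probability that it opens at most seven candidates. If $q>0$, one such plan has probability at least $q/14$, and nature can put unit demands on 13 customers that this plan leaves out. The mixture therefore costs at least $8(1-q)+112q/14=8$. Fourteen plans capture none of the benefit of randomization.

## 4 The Value of Strategies with Few Plans

A DRCFLP instance has a set $I$ of $m$ customers and a set $J$ of facilities. The data are capacities $u_j\ge0$, setup costs $f_j\ge0$ and unit transportation costs $c_{ij}\ge0$. Facilities with $f_j=0$ are called *existing* and are always open. The other $n$ facilities are *candidates*, and a *plan* is a set $A\subseteq[n]$ of candidates. We write $u_A(C)$ for the total capacity of the facilities in $C$ that are open under $A$.

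The ambiguity set $\mathcal D$ is any non-empty set of distributions on a polytope $\Xi\subset\mathbb R_+^m$. A plan is feasible if $u_A(J)\ge\max_{\xi\in\Xi}\xi(I)$, and we assume that $[n]$ is feasible. The recourse cost is

$$h(A,\xi):=\min_{z\ge0}\Big\{\sum_{i,j}c_{ij}z_{ij}:\ \sum_jz_{ij}=\xi_i\ \ \forall i,\quad \sum_iz_{ij}\le u_A(\{j\})\ \ \forall j\Big\}.$$

It is convex and non-decreasing in $\xi$, and non-increasing in $A$. A strategy is a distribution $p$ over feasible plans, and its cost is

$$V(p):=\mathbb E_{A\sim p}[f(A)]+\sup_{F\in\mathcal D}\mathbb E_{(A,\xi)\sim p\times F}[h(A,\xi)].$$

**Definition 1.** *Let $v_s$ be the minimum of $V$ over strategies supported on at most $s$ plans. Let $v_d:=v_1$, and let $v_r$ be the unrestricted minimum. We denote by $\Gamma(n,s)$ the supremum of $v_s/v_r$ over all instances with $n$ candidates and $v_r>0$.*

If $v_r=0$, the empty plan is optimal, so nothing is lost by excluding this case. Our lower bounds on $\Gamma$ generalize the example of Section 3.

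**Proposition 1.** *Let $0\le a\le b<n$ and $s\ge1$ be integers, and let $\eta\in(0,1]$. Consider the depot instance with $k=n-b$ and $P=s(b+1)/\eta$. Suppose that every binary vector with $k$ ones has probability at least $\eta$ under some member of $\mathcal D$. Then*

$$v_s=v_d=b+1\qquad\text{and}\qquad \frac{v_r}{v_d}\le\frac a{b+1}+\frac s\eta\binom ba\Big/\binom na. \tag{2}$$

*The assumption holds with $\eta=1$ for an $\ell_1$-Wasserstein ball of radius $2k$ on $\Xi_k$. It holds with $\eta=k/(2n)$ for the set of distributions on $\Xi_k$ with mean $\eta\mathbf 1_{[n]}$.*

The upper bounds involve the function

$$\beta(R):=1+\max_{0\le y\le1}y^{R-1}(1-y)=1+\frac{(R-1)^{R-1}}{R^R},\qquad R\ge1.$$

It is continuous and strictly decreasing, with $\beta(1)=2$ and $\beta(2)=5/4$. Moreover, $\ln\beta(R)\sim1/(eR)$ as $R\to\infty$.

**Lemma 1.** *Let $f_1,\dots,f_n>0$ and $R>1$. There is a family of at most $\frac{3R}{R-1}n^2\beta(R)^n$ subsets of $[n]$ such that every $A\subseteq[n]$ is contained in a member $B$ with $f(B)\le Rf(A)$.*

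These two results determine, up to a polynomial factor, the number of plans needed for a fixed guarantee.

**Theorem 1.** *Let $R>1$.*

1. *If $s\ge\frac{3R}{R-1}n^2\beta(R)^n$, then $v_s\le Rv_r$ in every instance.*
2. *There is a constant $c_R>0$ such that, for all large $n$ and all $s\le c_R\beta(R)^n/n$, some depot instance has $v_s=v_d>Rv_r$. Either ambiguity set of Proposition 1 can be used.*

Our main result covers the entire range of $s$.

**Theorem 2.** *For $n\ge2$, let $r(n,s)\ge1$ solve $\beta(r)^n=ns$, with $r(n,s):=1$ when $ns\ge2^n$. As $n\to\infty$,*

$$\Gamma(n,s)=(1+o(1))\,r(n,s)\qquad\text{uniformly in }s\ge1.$$

*In particular, if $\ln s=o(n)$, then*

$$\Gamma(n,s)=(1+o(1))\,\frac{n}{e\ln(ns)}.$$

*The lower bound holds for depot instances with either ambiguity set of Proposition 1.*

The case $s=1$ identifies the largest factor by which randomization can reduce the cost. The upper bounds use only that $h$ is non-negative and non-increasing in $A$, and that supersets of feasible plans are feasible. They therefore apply to every binary two-stage problem with these properties and additive non-negative first-stage costs.

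**Remark 1.** *The two-layer algorithm of Delage and Saif (2020, Section 5.4) adds one plan per call to its subproblem SP2. Its upper bound is never below the best cost achievable with the plans generated so far. By Theorem 1, it can need $\Omega((5/4)^n/n)$ calls before this bound falls below $v_d$, even though $v_r<v_d/2$. These instances have encoding length polynomial in $n$. The obstacle applies to any method that lists its plans, but not to methods that describe a strategy by a sampling rule.*

## 5 Supports of Optimal and Near-Optimal Strategies

### 5.1 The exact worst case

We next require $v_s=v_r$. Large penalties and non-metric costs are then no longer needed for an exponential lower bound.

**Theorem 3.** *Every instance has an optimal strategy supported on at most $\binom{n+1}{\lfloor(n+1)/2\rfloor}$ plans. For every $n\ge4$, there is an instance whose unique optimal strategy uses exactly this many plans. It has $n+1$ customers, four existing facilities, integer data of magnitude $O(n)$, and transportation costs given by distances in a tree. Its support is a box with one budget constraint, and its ambiguity set is an $\ell_1$-Wasserstein ball.*

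For $n=20$, this number is 352,716.

### 5.2 The case of metric costs

Costs are *metric* if $c_{ij}\le c_{ij'}+c_{i'j'}+c_{i'j}$ for all customers $i,i'$ and facilities $j,j'$. For such costs, a small tolerance removes the exponential growth.

**Theorem 4.** *Suppose that costs are metric, and let $\nu=|J|$ and $\delta\in(0,1)$. For every strategy $p$, there is a strategy $p'$ supported on at most $s=\lceil12\nu^2m(m+\nu)/\delta^3\rceil$ plans such that*

$$\mathbb E_{A\sim p'}[f(A)+h(A,\xi)]\le\frac{1+\delta}{1-\delta}\,\mathbb E_{A\sim p}[f(A)+h(A,\xi)]\qquad\forall\xi\in\Xi. \tag{3}$$

*Consequently, $v_s\le\frac{1+\delta}{1-\delta}v_r$ for every ambiguity set.*

The bound does not depend on the magnitudes of the distances, capacities or setup costs. Theorem 1 shows that a polynomial bound fails without the metric assumption. Theorem 3 shows that it fails without the tolerance.

### 5.3 The case of a box support

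The lower bounds above all use a budget constraint on the demands. For Wasserstein balls, removing that constraint changes the answer.

**Theorem 5.** *Let $\Xi$ be a box, and let $\mathcal D$ be a type-1 Wasserstein ball for the $\ell_1$-norm around the empirical distribution of $N$ points of $\Xi$. Then some optimal strategy uses at most $mN+1$ plans. For all $m\ge3$ and $N\ge1$, there is such an instance, with rational data and $(m-2)N$ candidates, in which every optimal strategy uses at least $(m-2)N$ plans.*

For the dimensions used by Delage and Saif (2020, Section 7.3), namely $m=20$ and $N=10$, this replaces the bound $2^{20}$ by 201. Their Appendix F reports little effect of the sample size on the support. Theorem 5 shows that any bound in terms of $m\ge3$ and $N$ alone must nevertheless grow linearly in $N$.

## 6 Conclusions and Future Directions

For general costs and polyhedral supports, polynomially many plans improve the worst-case guarantee of a single plan by only a constant factor. Exact optimality can require exponentially many plans even on a tree. Metric costs restore small supports for approximate solutions, and $\ell_1$-Wasserstein balls on a box restore them for exact solutions.

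We have not shown that the exponents in Theorem 4 are optimal. It would also be useful to optimize over strategies given by short sampling rules. The good strategy in Section 3 has such a rule, although no short list of plans can replace it.

## References

Agrawal S, Ding Y, Saberi A, Ye Y (2010) Correlation robust stochastic optimization. *Proceedings of SODA*. arXiv:0902.1792.

Althöfer I (1994) On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications* 199:339–355.

Bohnenblust HF, Karlin S, Shapley LS (1950) Games with continuous, convex pay-off. *Contributions to the Theory of Games I* (Princeton University Press).

Charikar M (2002) Similarity estimation techniques from rounding algorithms. *Proceedings of STOC*.

Delage E, Kuhn D, Wiesemann W (2019) "Dice"-sion making under uncertainty: When can a random decision reduce risk? *Management Science* 65(7):3282–3301.

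Delage E, Saif A (2020) The value of randomized solutions in mixed-integer distributionally robust optimization problems. Version of October 13, 2020.

El Housni O, Goyal V (2018) Piecewise static policies for two-stage adjustable robust linear optimization. *Mathematical Programming* 169:649–665.

Erdős P (1945) On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society* 51:898–902.

Esmer BC, Kulik A, Marx D, Neuen D, Sharma R (2022) Faster exponential-time approximation algorithms using approximate monotone local search. *Proceedings of ESA*.

Esmer BC, Kulik A, Marx D, Neuen D, Sharma R (2023) Approximate monotone local search for weighted problems. arXiv:2308.15306.

Kurtz J (2024) Bounding the optimal number of policies for robust K-adaptability. arXiv:2409.12630.

Langberg M, Schulman LJ (2010) Universal ε-approximators for integrals. *Proceedings of SODA*.

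Lipton RJ, Young NE (1994) Simple strategies for large zero-sum games with applications to complexity theory. *Proceedings of STOC*.

Long DZ, Qi J, Zhang A (2024) Supermodularity in two-stage distributionally robust optimization. *Management Science* 70(3).

Lovász L (1983) Submodular functions and convexity. *Mathematical Programming: The State of the Art*, 235–257 (Springer).

McCarthy SM, Laan CM, Wang K, Vayanos P, Sinha A, Tambe M (2018) The price of usability: Designing operationalizable strategies for security games. *Proceedings of IJCAI*.

Mukherjee D, Panda AA (2026) Supermodularity and robust optimization in elliptic PDEs. arXiv:2611.02573.

Zhang BH, Sandholm T (2024) Exponential lower bounds on the double oracle algorithm in zero-sum games. *Proceedings of IJCAI*.

## A Proofs

### A.1 Proof of Proposition 1

By (1), opening $b+1$ candidates costs $b+1$. Consider a strategy with at most $s$ plans, and let $q$ be the probability that $|A|\le b$. Its expected setup cost is at least $(1-q)(b+1)$. If $q>0$, some plan with $|A|\le b$ has probability at least $q/s$. This plan is disjoint from a set $S$ of size $k$, and it pays $P$ when $\xi=\mathbf 1_S$. The strategy thus costs at least $(1-q)(b+1)+\eta Pq/s=b+1$. Hence $v_s=v_d=b+1$.

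Now draw $A$ uniformly among sets of size $a$. Its expected recourse cost is convex in $\xi$, so it is maximized at a vertex $\mathbf 1_S$ of $\Xi_k$, where $|S|\le k$. This cost is zero if $|S|<k$ and equals $P\binom ba/\binom na$ if $|S|=k$. This proves (2).

The $\ell_1$-diameter of $\Xi_k$ is at most $2k$, so the stated ball contains every distribution on $\Xi_k$. For the mean constraint, put probability $\eta$ on $\mathbf 1_S$ and probability $1-\eta$ on $\frac\eta{1-\eta}\mathbf 1_{[n]\setminus S}$. The latter point belongs to $\Xi_k$ because $\eta/(1-\eta)\le2\eta=k/n$. ∎

### A.2 Proof of Lemma 1

Say that $B$ *covers* $A$ if $A\subseteq B$ and $f(B)\le Rf(A)$. For $\lambda>0$, write $y_j=e^{-\lambda f_j}$, and define

$$w(B):=\sum_{j\notin B}\int_0^\infty Rf_j\prod_{i\in B\cup\{j\}}y_i^{R-1}\prod_{i\notin B\cup\{j\}}(1-y_i^R)\,d\lambda.$$

Summing over all $B\subseteq[n]$ gives

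$$W:=\sum_Bw(B)=\sum_j\int_0^\infty Rf_jy_j^{R-1}\prod_{i\ne j}\big(1+y_i^{R-1}-y_i^R\big)\,d\lambda\le\frac{R}{R-1}\,n\beta(R)^{n-1}.$$

We claim that if $[n]$ does not cover $A$, then the sets that cover $A$ have total weight at least one.

Let $E_j$ be independent exponential random variables with rates $Rf_j$, so that $\mathbb P(E_j>\lambda)=y_j^R$. Starting from $A$, add the other elements in decreasing order of $E_j$. Stop just before the total of $f$ would exceed $Rf(A)$. The outcome is a set $B\supseteq A$ and a rejected element $j\notin B$ with

$$f(B)\le Rf(A)<f(B)+f_j. \tag{4}$$

Conditioning on $E_j=\lambda$ and summing over all such pairs yields

$$1=\sum_{(B,j)}\int_0^\infty Rf_j\,e^{-\lambda R(f(B)+f_j-f(A))}\prod_{i\notin B\cup\{j\}}(1-y_i^R)\,d\lambda.$$

By the second inequality in (4), the exponential is at most $e^{-\lambda(R-1)(f(B)+f_j)}$. Each term is therefore at most the corresponding term of $w(B)$. By the first inequality in (4), $B$ covers $A$. This proves the claim. Taking $A=\emptyset$ also shows that $W\ge1$.

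Draw $\lceil nW\rceil$ sets independently from the distribution $w/W$, and add $[n]$. Each $A$ is left uncovered with probability at most $(1-1/W)^{nW}\le e^{-n}$. Since $2^ne^{-n}<1$, some outcome covers every $A$. It has at most $nW+2\le3nW$ members. ∎

### A.3 Proof of Theorem 1

For the first part, replace each plan of an optimal strategy by a covering set from Lemma 1. Feasibility is preserved, setup costs grow by a factor of at most $R$, and recourse costs do not grow.

For the second part, let $\gamma=\beta(R)-1$ and $\alpha=\gamma/\beta(R)$, and take $a=\lfloor\alpha n\rfloor$ and $b=\lceil Ra\rceil$. We have $R\alpha=(1-1/R)^{R-1}/\beta(R)<1$. Hence $a$, $b-a$ and $n-b$ are all of order $n$, and $\eta$ is bounded away from zero for both ambiguity sets.

Let $H(t)=-t\ln t-(1-t)\ln(1-t)$. Direct substitution gives $RH(1/R)=-\ln\gamma$ and $H(\alpha)=\ln\beta(R)-\alpha\ln\gamma$. By Stirling's formula, with constants depending on $R$,

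$$\binom na\Big/\binom ba=\Theta\big(e^{n[H(\alpha)-\alpha RH(1/R)]}\big)=\Theta\big(\beta(R)^n\big).$$

The first term on the right of (2) is at most $b/(R(b+1))\le1/R-1/(Rn)$. If $s\le c_R\beta(R)^n/n$ with $c_R$ small enough, the second term is less than $1/(Rn)$. Thus $v_s=v_d>Rv_r$. ∎

### A.4 Proof of Theorem 2

Let $s$ depend arbitrarily on $n$, and write $L=\ln(ns)$ and $r=r(n,s)$. Note that $L\to\infty$. It suffices to show that every subsequence has a further subsequence along which $\Gamma(n,s)/r\to1$. We may therefore assume that $L/n\to\sigma\in[0,\infty]$, and that either $L>n^{1/4}$ throughout or $L\le n^{1/4}$ throughout.

If $\sigma=0$, then $r\sim n/(eL)$. Otherwise $r\to r_\infty$, where $\ln\beta(r_\infty)=\min(\sigma,\ln2)$.

*Lower bound.* If $\sigma=0$, apply Proposition 1 with $b=\lfloor n/e\rfloor$ and $a=\lceil L\rceil$. For large $n$ we have $a\le b$ and $\eta\ge1/4$. Since $\binom ba/\binom na\le(b/n)^a\le e^{-L}$,

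$$\frac{v_r}{v_s}\le\frac{e(L+1)+4}{n}=(1+o(1))\frac{eL}n.$$

If $0<\sigma<\ln2$, fix $R\in(1,r_\infty)$. Then $\ln\beta(R)>\sigma$, so Theorem 1 gives $\Gamma(n,s)>R$ for large $n$. Now let $R\uparrow r_\infty$. If $\sigma\ge\ln2$, then $r\to1$, and $v_s\ge v_r$ is enough.

*Upper bound when $L>n^{1/4}$.* Fix $\delta>0$ and let $R=(1+\delta)r$. If $\sigma=0$, then $n\ln\beta(R)\sim L/(1+\delta)$. If $\sigma>0$, then $\ln\beta(R)$ converges to a limit strictly below $\sigma$. In both cases there is $\kappa>0$ with $n\ln\beta(R)\le(1-\kappa)L$ for large $n$. Since $L>n^{1/4}$, eventually

$$\frac{3R}{R-1}n^2\beta(R)^n\le\frac{3(1+\delta)}\delta n^2e^{(1-\kappa)L}\le\frac{e^L}n=s.$$

Theorem 1 gives $\Gamma(n,s)\le(1+\delta)r$, and $\delta$ was arbitrary.

*Upper bound when $L\le n^{1/4}$.* Take any instance and an optimal strategy $p$. Write $\bar f=\mathbb E_p[f(A)]$ and $\bar h=v_r-\bar f$. If $\bar f=0$, then $p$ is deterministic, so assume $\bar f>0$. For large $n$, define the positive numbers

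$$\delta=\frac1L,\qquad \ell=L-4\ln L,\qquad t=\frac{\ell}{(1+\delta)\bar f},\qquad K=(1+\delta)\Big(\bar f+\frac n{et}\Big).$$

Call a set $C\subseteq[n]$ *cheap* if $f(C)\le K$. Draw $C$ by including each $j$ independently with probability $e^{-tf_j}$.

Fix a plan $A$ with $f(A)\le(1+\delta)\bar f$. The event $C\supseteq A$ has probability $e^{-tf(A)}\ge e^{-\ell}$. The variable $f(C\setminus A)$ is independent of this event, and its mean is at most $\sum_jf_je^{-tf_j}\le n/(et)$. By Markov's inequality, it is at most $(1+\delta)n/(et)$ with probability at least $\delta/(1+\delta)\ge\delta/2$. So $C$ is a cheap superset of $A$ with probability at least $\pi:=\delta e^{-\ell}/2$.

We have $s\pi=L^3/(2n)\le1$. Among $s$ independent copies of $C$, one is therefore a cheap superset of $A$ with probability at least $1-(1-\pi)^s\ge s\pi/2$. Markov's inequality also shows that $f(A)\le(1+\delta)\bar f$ has probability at least $\delta/2$ under $p$. By averaging, there is a family of at most $s$ cheap sets such that the event $G$ that $A$ lies in one of them satisfies

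$$p(G)\ge\frac\delta2\cdot\frac{s\pi}2=\frac{L^2}{8n}.$$

Draw $A$ from $p$ conditioned on $G$, and open a member of the family that contains it. This strategy is feasible and uses at most $s$ plans. Because $h$ is non-negative and non-increasing in $A$,

$$v_s\le K+\frac{\bar h}{p(G)}\le\Big(1+\delta+\frac{(1+\delta)^2n}{e\ell}\Big)\bar f+\frac{8n}{L^2}\bar h\le(1+o(1))\frac n{eL}\,v_r.$$

The error term does not depend on the instance. ∎

### A.5 Proof of Theorem 3

We first recall the standard supermodularity of transportation costs. By linear programming duality,

$$h(A,\xi)=\max\Big\{\pi^\top\xi-\sum_j\mu_ju_A(\{j\}):\ \pi_i-\mu_j\le c_{ij}\ \ \forall i,j,\quad\mu\ge0\Big\}.$$

The dual feasible set is closed under $\vee$ and $\wedge$. Moreover, any vectors $z,z',y,y'$ satisfy

$$z^\top y+z'^\top y'\le(z\vee z')^\top(y\vee y')+(z\wedge z')^\top(y\wedge y').$$

Apply this with $y$ and $y'$ listing demands and negated capacities, and with $z$ and $z'$ the corresponding dual optima. It follows that $h$ is supermodular in $A$ for fixed $\xi$, and in $\xi$ for fixed $A$, wherever the four values involved are finite.

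*Upper bound.* The set of optimal strategies is compact. Choose one that minimizes $\mathbb E|A|^2$. Suppose that its support contains $A\subset A'$ with $|A'\setminus A|\ge2$, and pick $j\in A'\setminus A$. Move equal small amounts of probability from $A$ to $A\cup\{j\}$ and from $A'$ to $A'\setminus\{j\}$.

The two new plans have intersection $A$ and union $A'$. They are feasible, the expected setup cost is unchanged, and by supermodularity the expected recourse cost does not increase for any $\xi$. However, $\mathbb E|A|^2$ strictly decreases, which is a contradiction.

The support thus contains no chain of three distinct sets. By the theorem of Erdős (1945), such a family has size at most the sum of the two largest binomial coefficients $\binom ni$. This sum is $\binom{n+1}{\lfloor(n+1)/2\rfloor}$.

*Construction.* Let $k=\lfloor n/2\rfloor+1$, so that $3\le k\le n-1$. The tree consists of the following branches from a hub.

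- For each $i\in[n]$, customer $i$ and candidate $i$ share a leaf at distance $n$. The candidate has capacity 1 and setup cost $k$.
- Three existing depots, with capacities $k-2$, 1 and 1, lie at distances 0, 1 and $k$.
- Customer 0 lies at distance $n+k$. An existing facility of capacity 1 lies a further distance $k$ along the same branch.

Let $\Xi=\{\xi\in[0,1]^{n+1}:\sum_i\xi_i\le k\}$. Let $\mathcal D$ be a ball of radius $2k$, which contains every distribution on $\Xi$. All plans are feasible. By convexity and monotonicity, nature can be restricted to binary demands with exactly $k$ ones. Such a demand is determined by its set $U\subseteq[n]$ of active customers other than 0, which belongs to

$$\mathcal L:=\{U\subseteq[n]:|U|\in\{k-1,k\}\}.$$

Describe a plan by its set $T$ of closed candidates. Customers in $U\setminus T$ are served for free, and customer 0, if active, is served by its nearest facility at cost $k$. A customer in $T\cap U$ pays $n$, $n+1$ or $n+k$ at the depots, and at least $2n$ elsewhere. The $t\le k$ cheapest depot units cost

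$$\phi(t):=nt+\binom t{k-1}+\binom tk.$$

The total cost is therefore $k(n+k)+G(T,U)$, where

$$G(T,U):=\phi(|T\cap U|)-k|T|-k|U|$$

is symmetric in its arguments.

*An equilibrium.* If $|T|=t$ and $U$ is uniform among sets of size $w\in\{k-1,k\}$, then

$$\mathbb E\,\phi(|T\cap U|)=\Phi(t,w):=tw+\frac{\binom t{k-1}\binom w{k-1}}{\binom n{k-1}}+\frac{\binom tk\binom wk}{\binom nk}.$$

Put $\Delta_w=\Phi(k,w)-\Phi(k-1,w)$. We have

$$\Delta_{k-1}=k-1+\frac{k-1}{\binom n{k-1}}<k<\Delta_k.$$

Choose $\theta\in(0,1)$ with $\theta\Delta_k+(1-\theta)\Delta_{k-1}=k$. Let $q$ draw a uniform set of size $k$ with probability $\theta$, and a uniform set of size $k-1$ otherwise.

The quantity $\mathbb E_{U\sim q}G(T,U)$ is a convex function of $t=|T|$ that takes equal values at $k-1$ and $k$. Its second differences at these two points are positive, because the second difference of $\binom t{k-1}$ is $\binom{t-1}{k-3}$. Its minimum $v$ is therefore attained exactly on $\mathcal L$. By symmetry, $\mathbb E_{T\sim q}G(T,U)=v$ for every $U\in\mathcal L$. Thus $q$ is optimal for both players.

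*Uniqueness.* Let $p$ be an optimal distribution of $T$, so that $\mathbb E_{T\sim p}G(T,U)\le v$ for all $U\in\mathcal L$. Averaging over $U\sim q$ shows that $p$ is supported on $\mathcal L$ and that all these inequalities are equalities. The vector $z=p-q$ then satisfies $\sum_Tz_T=0$ and $\sum_Tz_TG(T,U)=0$ for all $U\in\mathcal L$.

Write $Z_S=\sum_{T\supseteq S}z_T$. Since $\binom{|T\cap U|}i$ counts the common subsets of size $i$,

$$0=\sum_{T,U\in\mathcal L}z_Tz_UG(T,U)=n\sum_{|S|=1}Z_S^2+\sum_{|S|=k-1}Z_S^2+\sum_{|S|=k}Z_S^2.$$

The last sum forces $z_T=0$ for $|T|=k$. The middle sum then forces $z_T=0$ for $|T|=k-1$. Hence $p=q$, and its support has size $\binom{n+1}k=\binom{n+1}{\lfloor(n+1)/2\rfloor}$. ∎

### A.6 Proof of Theorem 4

Let $D=\max_{\xi\in\Xi}\xi(I)$. If $D=0$, the empty plan satisfies (3). Otherwise, we prove (3) on the simplex $\bar\Xi=\{\xi\ge0:\xi(I)\le D\}$, which contains $\Xi$.

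*Step 1: Estimating the recourse cost.* For $t\ge0$, let $\mathcal P_t$ be the set of connected components of the bipartite graph on $I\cup J$ whose edges are the pairs with $c_{ij}\le t$. For a feasible plan $A$ and $\xi\in\bar\Xi$, define

$$d_t:=\sum_{C\in\mathcal P_t}\big(\xi(C\cap I)-u_A(C)\big)^+,\qquad h_0(A,\xi):=\int_0^\infty d_t\,dt.$$

We claim that

$$h_0(A,\xi)\le h(A,\xi)\le2\nu\,h_0(A,\xi). \tag{5}$$

Every feasible shipment sends at least $d_t$ units at a unit cost above $t$. Integrating over $t$ proves the first inequality.

For the second, process $t=0$ and then the distinct positive costs in increasing order. At each step, serve within each component of $\mathcal P_t$ as much remaining demand as the remaining capacity allows. The partitions become coarser, so exactly $d_t$ units are unserved after step $t$. None are unserved after the last step. Charging $t$ to each unit served at step $t$ gives a total of $h_0(A,\xi)$.

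The customer and facility of such a unit are joined by a path of at most $2\nu-1$ edges, each of cost at most $t$. Repeated use of the metric inequality bounds the true unit cost by $2\nu t$. This proves (5).

*Step 2: Discarding exceptional plans.* The non-empty sets $C\cap J$, over all $t$ and all $C\in\mathcal P_t$, form a laminar family $\mathcal F$ on $J$. Hence $|\mathcal F|\le2\nu-1$. Let $X\sim p$ and $\gamma=\delta/(2\nu)$. Call a plan $A$ in the support of $p$ *good* if

$$f(A)\le\mathbb E f(X)/\gamma\qquad\text{and}\qquad\mathbb P\big(u_X(C)\le u_A(C)\big)\ge\gamma\quad\forall C\in\mathcal F.$$

The first condition fails with probability at most $\gamma$ by Markov's inequality. Each other condition excludes a lower tail of $u_X(C)$ of probability at most $\gamma$. Good plans therefore have total probability at least $1-\delta$.

For a good plan $A$, any component $C$ and any real $y$,

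$$\mathbb E\big(y-u_X(C)\big)^+\ge\gamma\,\big(y-u_A(C)\big)^+.$$

This is immediate when $C$ contains no facility, and follows from the definition of a good plan otherwise. Put $g(\xi)=\mathbb E[f(X)+h(X,\xi)]$ and $M=2\nu/\gamma=4\nu^2/\delta$. By (5), every good plan satisfies

$$f(A)+h(A,\xi)\le Mg(\xi)\qquad\forall\xi\in\bar\Xi. \tag{6}$$

*Step 3: Reducing to finitely many demands.* Consider the hyperplane $\xi(I)=D$ and the hyperplanes $\xi(S)=u(J')$ for $\emptyset\ne S\subseteq I$ and $J'\subseteq J$. There are at most $2^{m+\nu}$ of them, and they include the facets of $\bar\Xi$. They divide $\bar\Xi$ into full-dimensional polytopes with at most $2^{m(m+\nu)}$ vertices in total.

Each $h(A,\cdot)$ is affine on each of these polytopes. To see this, add a dummy customer that absorbs unused capacity at no cost. The bases of the resulting transportation problem are spanning trees. The flow on a tree edge is $\pm(\xi(S)-u(J'))$, where $S\cup J'$ is the side of the edge that does not contain the dummy. Dual feasibility does not depend on $\xi$. A basis that is optimal at an interior point of a polytope therefore remains optimal throughout it. It follows that (3) need only be checked at the vertices.

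*Step 4: Sampling.* Let $p'$ be the empirical distribution of $s$ independent draws from $p$ conditioned on being good. Fix a vertex $\xi$. If $g(\xi)=0$, then (6) implies (3). Otherwise, the variables $(f(A)+h(A,\xi))/(Mg(\xi))$ lie in $[0,1]$ and have mean at most $\mu=1/((1-\delta)M)$. By the Chernoff bound, their average exceeds $(1+\delta)\mu$ with probability at most

$$e^{-\delta^2s\mu/3}\le e^{-\delta^3s/(12\nu^2)}\le e^{-m(m+\nu)}.$$

A union bound over the vertices shows that (3) holds with positive probability. Taking expectations over $\xi$ and then the supremum over $\mathcal D$ gives the final claim. ∎

### A.7 Proof of Theorem 5

*Upper bound.* Let $\hat\xi_1,\dots,\hat\xi_N$ be the samples, $\epsilon$ the radius, and $\bar\xi$ the upper corner of the box. Define

$$Q:=\Big\{q\in[0,1]^{N\times m}:\ \frac1N\sum_{\omega,i}q_{\omega i}(\bar\xi_i-\hat\xi_{\omega i})\le\epsilon\Big\}.$$

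For $q\in Q$, define a distribution $F_q\in\mathcal D$ as follows. Draw $\omega\in[N]$ and $\tau\in[0,1]$ independently and uniformly. Set $\xi_i=\bar\xi_i$ if $\tau\le q_{\omega i}$, and $\xi_i=\hat\xi_{\omega i}$ otherwise.

We use the following result of Lovász (1983). Among random sets with given marginals, the one obtained from a common uniform threshold maximizes the expectation of every supermodular set function. The resulting expectation is a continuous concave function of the marginals. By the supermodularity shown in Section A.5, each function

$$K_A(q):=f(A)+\mathbb E_{F_q}[h(A,\xi)]$$

is therefore continuous and concave.

Any $F\in\mathcal D$ is the law of $\xi$ in a random pair $(\omega,\xi)$ with $\omega$ uniform and $\mathbb E\|\xi-\hat\xi_\omega\|_1\le\epsilon$. Modify this pair in three steps.

1. Replace $\xi$ by $\xi\vee\hat\xi_\omega$.
2. Round each coordinate at random to $\hat\xi_{\omega i}$ or $\bar\xi_i$, preserving its conditional mean.
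3. Given $\omega$, couple the coordinates through a common threshold, preserving their marginals.

No step increases the expected distance to $\hat\xi_\omega$. No step decreases $\mathbb E\,h(A,\xi)$ for any $A$, by monotonicity, convexity and supermodularity, respectively. The result is some $F_q$ with $q\in Q$. Hence $V(p)=\max_{q\in Q}\sum_Ap_AK_A(q)$.

The convex sets $\{q\in Q:K_A(q)>v_r\}$ have no common point, since such a point would give $V(p)>v_r$ for all $p$. By Helly's theorem in $\mathbb R^{mN}$, this is already true for a family $\mathcal A$ of at most $mN+1$ plans. By the minimax theorem, the best strategy supported on $\mathcal A$ costs $\max_{q\in Q}\min_{A\in\mathcal A}K_A(q)\le v_r$.

*Lower bound.* Let $n=(m-2)N$, and index the candidates by $j=(i,\tau)\in[m-2]\times[N]$. Choose rational numbers $g_j\in(0,1]$ such that the vector $(1/g_j)_j$ is not in the linear span of fewer than $n$ binary vectors. This is possible because only finitely many proper subspaces are excluded. The instance is as follows.

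- Each regular customer $i\in[m-2]$ has demand in $[0,1]$. It has its own existing facility, with capacity 1 and unit cost $N+1$.
- Two further customers, $+$ and $-$, have demands in $[0,nN]$. Each has $N$ existing facilities of its own, with capacity $n$ and unit costs $1,\dots,N$.
- Candidate $j=(i,\tau)$ has capacity 1. Its unit costs are $\tau$ for $+$, $N+1-\tau$ for $-$, and $N+1-g_j$ for $i$. Its setup cost is $f_j=\frac1N\sum_{\omega\in[N]}|\omega-\tau|+\frac{g_j}{2nN}$.
- All other unit costs equal $N+1$.

In sample $\omega$, the regular demands are zero, and the demands of $+$ and $-$ are $n\omega$ and $n(N+1-\omega)$. The radius is $\epsilon=1/N$.

Each customer's own facilities can meet its whole demand at a unit cost of at most $N+1$. Thus all plans are feasible, and the pairs in the last item need never be used. It also follows that raising the demand of $+$ or $-$ within the box costs at most $N$ per unit.

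Fix the demands of $+$ and $-$ at their values in sample $\omega$, and compare with the shipment that uses no candidate. The candidates supply at most $n$ units in total. A unit from candidate $j=(i,\tau)$ therefore saves $\omega-\tau$ if sent to $+$, saves $\tau-\omega$ if sent to $-$, and saves $g_j\le1$ if sent to $i$. The best saving from this candidate is $|\omega-\tau|$ when $\tau\ne\omega$, and $g_j\xi_i$ when $\tau=\omega$. These savings can be obtained simultaneously. So, for a constant $C_\omega$,

$$h(A,\xi)=C_\omega-\sum_{(i,\tau)\in A}|\omega-\tau|+(N+1)\sum_{i\in[m-2]}\xi_i-\sum_{i:(i,\omega)\in A}g_{(i,\omega)}\xi_i.$$

For a strategy $p$, let $x_j=\mathbb P(j\in A)$, $y_j=g_jx_j$ and $y_{\min}=\min_jy_j$. Move from any sample to any point of the box, changing the regular demands first. The expected recourse cost rises by at most $\Lambda:=N+1-y_{\min}\ge N$ per unit of $\ell_1$-distance. Nature's gain over the empirical distribution is thus at most $\Lambda/N$. It attains this gain by raising demand $i$ to 1 in sample $\omega$, where $y_{(i,\omega)}=y_{\min}$.

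Adding the setup costs gives, for a constant $C$,

$$V(p)=C+\frac1N\Big(\frac1{2n}\sum_jy_j-y_{\min}\Big)\ge C-\frac{y_{\min}}{2N}\ge C-\frac{g_{\min}}{2N},$$

where $g_{\min}=\min_jg_j$. Equality holds throughout exactly when $x_j=g_{\min}/g_j$ for every $j$. These marginals lie in $[0,1]$ and are attainable, so every optimal strategy has them. The vector $x$ lies in the span of the indicator vectors of the plans in the support. By the choice of $g$, there must be at least $n=(m-2)N$ such plans. ∎
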